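\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\textit{Proof of #1}}\par\smallskip}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{GARCHX models with general non-stationary covariates:\\ a necessary and sufficient condition for likelihood inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quasi maximum likelihood estimator in asymmetric power GARCH(1,1) models with exogenous variables. The covariates are only required to be non-collinear and to have a finite exponential growth rate, which may be zero. This covers unit roots, long memory, trends, explosive processes and arbitrarily sparse dummies. The GARCH coefficients need not satisfy a stationarity condition. We determine which linear functions of the parameter can be estimated. For all of them the estimator is consistent, and the usual $t$ and Wald statistics have standard normal and chi-squared limits. For regular innovation densities, the other linear functions have no consistent estimator. The GARCH coefficients are always estimated at the rate $\sqrt n$. Examples and an application to confidence regions are given.
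\end{abstract}

\section{Introduction/Motivation}

The ARCH and GARCH models of Engle (1982) and Bollerslev (1986) explain the volatility of a return by its own past. GARCHX models add exogenous variables to the volatility equation. Many of the variables used in practice are far from stationary: interest rates and price levels resemble unit root processes, traded volumes have trends, and announcement dummies are sparse and irregular.

Nzouankeu Nana, Korn and Erlwein-Sayer (2013) give conditions for consistency and asymptotic normality of the quasi maximum likelihood estimator (QMLE) in GARCHX(1,1) models with a stationary ergodic covariate. They check the conditions for normality in the asymmetric power family, and they propose non-stationary covariates as the next problem. The stationary theory has since been extended by Francq and Thieu (2019), Pedersen and Rahbek (2019) and Diop and Kengne (2022). Beyond stationarity, the results known to us rest on a specific model for the covariate. Han and Park (2012) treat nearly integrated covariates, and Ahlgren, Back and Ter\"asvirta (2024) treat a logistic time-varying intercept by local stationarity. The closest work is that of Han and Kristensen (2014). They add the square of a scalar covariate, stationary or fractionally integrated, to the standard GARCH(1,1) model and show that $t$-statistics are asymptotically normal. Models without covariates but with non-stationary GARCH coefficients are studied by Jensen and Rahbek (2004) and Francq and Zako\"ian (2012, 2013).

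We dispense with a model for the covariates. Let $z_t$ collect the constant and the transformed covariates, let $\sigma_t^\delta$ be the modeled power of the volatility, and let $\V$ be the space of all $v$ with $\sum_t(v'z_t/\sigma_{t+1}^{\delta})^2<\infty$. We prove the following dichotomy for a linear function $a'\theta$ of the parameter.
\begin{itemize}
\item If $a$ is orthogonal to $\V$, then the QMLE of $a'\theta$ is consistent and its $t$-statistic is asymptotically standard normal, however slowly or irregularly the information grows.
\item Otherwise the reported standard error does not tend to zero and, for regular innovation densities, no consistent estimator exists.
\end{itemize}
This is an analogue of the classical consistency criterion for linear regression with fixed regressors (Drygas, 1976). The additional difficulty is that the information matrix is random and depends on the same innovations as the score. Martingale central limit theorems ask that it converge after a deterministic normalization, and our assumptions provide no such convergence. We show instead that the observations which are informative about the covariates also make the volatility forget its past. The total influence of their innovations on the information matrix is therefore bounded (Lemma \ref{l:infl}), and this suffices.

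Several tools are borrowed. Bounding volatility ratios by products of i.i.d.\ variables goes back to Lee and Hansen (1994) and Jensen and Rahbek (2004). We use a determinant bound of Lai and Wei (1982) and the product form of the characteristic function of McLeish (1974). Replacing one input at a time is familiar from Stein's method, see Chatterjee (2008).

Section 2 introduces the model and Section 3 describes the estimable functions. Section 4 contains the main results. Examples, an application and an outlook follow. The proofs are collected in the appendix.

\section{Model}

For $t\ge1$ and a known $\delta>0$ we consider
\begin{align}
R_t&=\sigma_t\eps_t,\\
\sigma_{t+1}^{\delta}&=\omega_0+\lambda_0'u(x_t)+\alpha_0'r(R_t)+\beta_0\sigma_t^{\delta},
\end{align}
with an unknown initial value $\sigma_1>0$. The function $u$ is measurable and vector valued with non-negative entries. The function $r$ is either $r(y)=|y|^\delta$ or $r(y)=(\max(y,0)^\delta,\max(-y,0)^\delta)'$. Up to a smooth change of parameters this is the asymmetric power family of Ding, Granger and Engle (1993). It contains the standard, GJR and threshold GARCH models.

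We write $z_t=(1,u(x_t)')'\in\R^k$, $\pi=(\omega,\lambda)$, $\vt=(\alpha,\beta)$ and $\theta=(\pi,\vt)$. A vector $v$ of the same size as $\theta$ has components $v_\pi$ and $v_\vt=(v_\alpha,v_\beta)$. With $h_t=\sigma_t^\delta$ the volatility equation becomes
\[
h_{t+1}=w_t+c_th_t,\qquad w_t=\pi_0'z_t,\qquad c_t=\beta_0+\alpha_0'r(\eps_t).
\]
No restriction is placed on the Lyapunov exponent $\gamma=E\log c_t$.

\begin{assumptions}\label{ass}
\begin{enumerate}
\item The $\eps_t$ are i.i.d.\ with $E\eps_t^2=1$ and $\kappa=E\eps_t^4<\infty$. For $v\neq0$ the variable $v'r(\eps_t)$ is not a.s.\ constant.
\item $(\sigma_1,\{x_t\})$ is independent of $\{\eps_t\}$. Almost surely the vectors $z_1,z_2,\dots$ span $\R^k$, and $t^{-1}\log|z_t|$ has a finite limit $\rho$.
\item The parameter set $\Theta$ is a compact convex subset of the open positive orthant, and $\theta_0$ is an interior point.
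\end{enumerate}
\end{assumptions}

These assumptions hold throughout. The first one implies that $\kappa>1$ and that $c_t$ is not constant. Every covariate of subexponential growth has $\rho=0$.

We condition on $(\sigma_1,\{x_t\})$ and treat $h_1$, $z_t$ and $\rho$ as non-random. By dominated convergence, the limit statements below also hold unconditionally whenever their hypotheses hold for almost every covariate path.

\section{Growth and Estimability}

The first result identifies the directions in which the total information is finite, and shows how to find them from the covariates.

\begin{proposition}\label{p:V}
\begin{enumerate}
\item $t^{-1}\log h_t\to\max(\gamma,\rho)$ a.s.
\item There is a non-random subspace $\V\subset\R^k$ such that a.s.
\[
\V=\Big\{v:\ \sum_{t=1}^\infty(v'z_t/h_{t+1})^2<\infty\Big\}.
\]
\item If $\gamma>\rho$, then $\V=\R^k$. If $\sum_{t\ge1}(v'z_t/|z_t|)^2<\infty$, then $v\in\V$.
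\item Let $\gamma<0$, choose $s\in(0,1]$ with $\varrho=Ec_t^s<1$, and put $\bar z_t=(\sum_{j=0}^{t-1}\varrho^j|z_{t-j}|^s)^{1/s}$. If $v\in\V$, then $\sum_{t\ge1}(v'z_t/\bar z_t)^2<\infty$.
\end{enumerate}
\end{proposition}

\begin{definition}
The function $a'\theta$ is called estimable (at $\theta_0$) if $a_\pi$ is orthogonal to $\V$.
\end{definition}

In particular $\alpha$ and $\beta$ are always estimable. The next result shows that estimability is necessary for any method of estimation.

\begin{proposition}\label{p:nec}
Let $\eps_t$ have a positive density $\phi$ with $\int(\sqrt{\phi(y)}-\sqrt{s\phi(sy)})^2dy=O((s-1)^2)$ as $s\to1$, for example a Gaussian or Student density. If $a'\theta$ is not estimable, then no estimator of $a'\theta$ is consistent at all points of a neighborhood of $\theta_0$, even when $\phi$ and $\sigma_1$ are known.
\end{proposition}

\section{Asymptotic Theory}

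Sums without limits run over $1\le t\le n$, and $\|y\|^2=\sum y_t^2$ for a real sequence. Constants $C$ are non-random, do not depend on $t$ or $n$, and may change from line to line. The abbreviation w.h.p.\ means ``with probability tending to one''.

\subsection{Rewriting the model}

Fix any $\tilde h>0$ and compute from the data
\[
h_1(\theta)=\tilde h,\qquad h_{t+1}(\theta)=\pi'z_t+\alpha'r(R_t)+\beta h_t(\theta).
\]
With $\tau=2/\delta$, the QMLE is any measurable global maximizer
\[
\hat\theta_n\in\operatorname*{arg\,max}_{\theta\in\Theta}\ -\sum\Big(\log h_t(\theta)^{\tau}+\frac{R_t^2}{h_t(\theta)^{\tau}}\Big).
\]
Its usual covariance estimator is $\hat V_n=\frac{\delta^2}{4}(\hat\kappa_n-1)\hat I_n^{-1}$, where
\[
\hat I_n=\sum\frac{\partial\log h_t(\hat\theta_n)}{\partial\theta}\frac{\partial\log h_t(\hat\theta_n)}{\partial\theta'},\qquad
\hat\kappa_n=\frac1n\sum\frac{R_t^4}{h_t(\hat\theta_n)^{2\tau}}.
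\]

The rest of this subsection sets up notation for the lemmas. We extend $\{\eps_t\}$ to an i.i.d.\ sequence on $\mathbb Z$ and put $\F_t=\sigma(\eps_s:s\le t)$ and $\xi_t=\eps_t^2-1$. Predictable means $\F_{t-1}$-measurable.

We regard the initial value as the coefficient of a dummy variable. Put $h_0=R_0=0$ and $z_0=(0,\dots,0,1)'\in\R^{k+1}$, append a zero to $z_t$ for $t\ge1$, and append the initial value to $\pi$. The new coordinate equals $h_1$ in $\theta_0$ and $\tilde h$ in $\hat\theta_n$, and its axis is added to $\V$. Let $\theta_*$ be $\theta_0$ with $h_1$ replaced by $\tilde h$. Let $\mathcal B$ be a compact box in the open positive orthant that contains all these enlarged parameters. The QMLE minimizes
\begin{gather*}
Q_n(\theta)=\sum L(f_t(\theta),\eps_t),\qquad f_t(\theta)=h_t(\theta)/h_t-1,\\
L(f,\eps)=\tau\log(1+f)+\eps^2\{(1+f)^{-\tau}-1\}.
\end{gather*}

The vectors $\zeta_t=(z_t',r(R_t)',h_t)'/h_{t+1}$, $t\ge0$, are non-negative and satisfy $\theta_0'\zeta_t=1$, so they are bounded. Put $\Delta=\theta-\theta_0$ and $\Pi_{t,j}=\beta_0^jh_{t-j}/h_t$ for $0\le j\le t$. Subtracting the recursions for $h_t(\theta)$ and $h_t$ gives
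\begin{equation}\label{e:f}
f_t(\theta)=\Delta'd_t(\beta),\qquad d_t(\beta)=\sum_{j=0}^{t-1}(\beta/\beta_0)^j\,\Pi_{t,j}\,\zeta_{t-1-j}.
\end{equation}
We set $d_t(\beta)=0$ for $t\le0$. Conversely,
\begin{equation}\label{e:inv}
\zeta_t=d_{t+1}(\beta)-\beta\frac{h_t}{h_{t+1}}d_t(\beta),\qquad \frac{h_t}{h_{t+1}}\le\frac1{\beta_0}.
\end{equation}
Let $d_t=d_t(\beta_0)$. Its $\pi$-component is $X_t/h_t$, where $X_t=\sum_{j<t}\beta_0^jz_{t-1-j}$ is non-random. Hence $F_t(\pi):=f_t(\pi,\vt_0)=\Delta_\pi'X_t/h_t$. As $\pi_0'X_t\le h_t$, this variable stays in a fixed compact subset of $(-1,\infty)$ for $\theta\in\mathcal B$.

We split $d_t=(p_t^0,p_t,g_t)$ into its components in $\V$, in the orthogonal complement of $\V$ within the $\pi$-space, and in the $\vt$-space, using orthonormal coordinates. Other vectors are split in the same way, $v=(v^0,v^p,v_\vt)$, and $\bar v=(v^p,v_\vt)$. Thus $\bar d_t=(p_t,g_t)$. If $p_t$ has dimension zero, all statements about it are void. The score and the information of the estimable part are
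\[
M_n=\sum\xi_t\bar d_t,\qquad J_n=\sum\bar d_t\bar d_t',\qquad |\bar v|_J^2=\bar v'J_n\bar v.
\]
Finally let $q_t=w_t/h_{t+1}$ for $t\geq1$, $q_t=1$ for $t\le0$, and $\bar q_t=\pi_0'X_t/h_t$. These numbers lie in $[0,1]$, and $|p_t|\le C\bar q_t$. For $t<s$, the share of $h_s$ that is inherited from $h_t$ is
\[
K_{t,s}=\prod_{i=t}^{s-1}(1-q_i),\qquad\text{so that}\quad K_{t,s}=\frac{h_tc_t\cdots c_{s-1}}{h_s}\quad\text{for }t\ge0.
\]
We set $K_{t,s}=1$ for $s\le t$.

\subsection{Consistency of the QMLE}

\begin{proposition}\label{p:cons}
Under Assumptions \ref{ass}, $a'\hat\theta_n\to a'\theta_0$ in probability for every estimable function $a'\theta$. Moreover $\sqrt n(\hat\vt_n-\vt_0)=O_P(1)$.
\end{proposition}

The proof rests on six lemmas. The first provides a stationary bound that does not involve the covariates.

\begin{lemma}\label{l:dom}
There are $b>1$ and a predictable stationary ergodic sequence $U_t\ge1$ with $EU_t^{2\tau+12}<\infty$ such that the following holds.
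\begin{enumerate}
\item $\Pi_{t,j}\le b^{-3j}U_t$, and $1+f_t\ge e^{-CU_t}$ on $\mathcal B$.
\item On the part of $\mathcal B$ where $1/b\le\beta/\beta_0\le b$, the functions $(1+f_t)^{\pm1}$ and the derivatives of $f_t$ up to order three are bounded by $CU_t$. There, for all $v$ and $i=1,2$,
\begin{equation}\label{e:der}
|v'\partial_\beta^i d_t(\beta)|\le CU_t\sum_{j\ge1}b^{-j}|v'd_{t-j}|.
\end{equation}
\item Almost surely $\sum_{t\ge1}|p_t^0|^2<\infty$, and the smallest eigenvalue of $\sum p_tp_t'$ tends to infinity.
\end{enumerate}
\end{lemma}

Choose non-random $\Lambda=\Lambda_n\to\infty$ with $1\le\Lambda\le\sqrt n$, growing so slowly that $\Lambda(\sum p_tp_t')^{-1}\to0$ in probability. Let $B$ be the lower triangular Cholesky factor of $P=\Lambda\,\Id+\sum p_tp_t'$, and put
\begin{equation}\label{e:norm}
D=\operatorname{diag}(B,\sqrt n\,\Id),\qquad \Sigma_n=D^{-1}J_n(D')^{-1},\qquad \ell_t=|B^{-1}p_t|.
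\end{equation}
Note that $\sum\ell_t^2\le k$ and $\ell_t\le C\Lambda^{-1/2}$. The next two lemmas show that no covariate can imitate the GARCH dynamics.

\begin{lemma}\label{l:id}
W.h.p., $n|v_\vt|^2\le C\sum_{t=0}^{n-1}(v'\zeta_t)^2\le C^2\|v'd\|^2$ for all $v$, and the eigenvalues of $\Sigma_n$ lie in $[1/C,C]$.
\end{lemma}

\begin{lemma}\label{l:glob}
$\hat\vt_n\to\vt_0$ in probability, and $\|F(\hat\pi_n)\|=o_P(\sqrt n)$.
\end{lemma}

The following bound on the influence of the innovations is the central step.

\begin{lemma}\label{l:infl}
Fix an integer $m\ge0$. Let a superscript $(t)$ indicate that $\eps_t,\dots,\eps_{t+m}$ have been replaced by $0$. Put
\[
\mu_t=\bar q_t+\sum_{j=1}^mq_{t-j},\qquad e_t=\sum_{s=t+1}^n\Big((\ell_s^{(t)})^2+\frac1n\Big)K_{t+m+1,\,s-m}.
\]
Then $E\sum(1+\eps_t^2)\mu_te_t\le C$, where $C$ may depend on $m$.
\end{lemma}

It yields a Chebyshev inequality with a random normalization, and then a linear expansion of the QMLE.

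\begin{lemma}\label{l:cheb}
Let $\psi_t=\psi(\eps_t)$ be centered with $|\psi_t|\le C(1+\eps_t^2)$, and let $a_t$ be predictable with $|a_t|\le1$. With a constant $C_0$ that depends only on $k$, for every $x>0$,
\[
\limsup_{n\to\infty}\mathbb P\Big(\Big|B^{-1}\sum a_t\psi_tp_t\Big|\ge x\Big)\le C_0\,E\psi_1^2/x^2.
\]
\end{lemma}

\begin{lemma}\label{l:lin}
Let $\Delta=\hat\theta_n-\theta_0$ and $\Delta^\dagger=\tau^{-1}J_n^{-1}M_n$. Then $|\Delta^\dagger|_J=O_P(1)$ and $|\bar\Delta-\Delta^\dagger|_J=o_P(1)$.
\end{lemma}

\subsection{Asymptotic normality of the QMLE}

Our main result needs no further assumption.

\begin{proposition}\label{p:main}
Under Assumptions \ref{ass}, $\hat I_n$ is invertible w.h.p., and the following holds.
\begin{enumerate}
\item If $a\ne0$ and $a'\theta$ is estimable, then
\[
\frac{a'(\hat\theta_n-\theta_0)}{(a'\hat V_na)^{1/2}}\ \longrightarrow\ \mathcal N(0,1)\quad\text{(in distribution).}
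\]
\item If $A$ has $l$ linearly independent rows, each defining an estimable function, then
\[
(\hat\theta_n-\theta_0)'A'(A\hat V_nA')^{-1}A(\hat\theta_n-\theta_0)\ \longrightarrow\ \chi^2_l\quad\text{(in distribution).}
\]
\item $a'\hat V_na\to0$ in probability if and only if $a'\theta$ is estimable.
\end{enumerate}
\end{proposition}

Two more lemmas are needed. In them we identify $a$ with $\bar a$ when $a^0=0$, and likewise for the rows of $A$.

\begin{lemma}\label{l:clt}
The squared norm of $\{(\kappa-1)AJ_n^{-1}A'\}^{-1/2}AJ_n^{-1}M_n$ converges in distribution to $\chi_l^2$. For $l=1$ the variable itself converges to $\mathcal N(0,1)$.
\end{lemma}

\begin{lemma}\label{l:feas}
$\hat\kappa_n\to\kappa$ in probability, and $\hat I_n$ is invertible w.h.p. Uniformly over estimable functions, $a'\hat I_n^{-1}a=(1+o_P(1))\,a'J_n^{-1}a$. If $\bar v=0$, then $v'\hat I_nv=O_P(1)$.
\end{lemma}

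\section{Examples}

In this section $\gamma<0$. We keep the spanning condition and check the growth condition in each case.

\subsection{Stationary covariates}

Let $\{x_t\}$ be stationary and ergodic with $E\log|z_t|<\infty$. Then $\rho=0$, and $\bar z_t$ is dominated by a finite stationary sequence. The ergodic theorem and Proposition \ref{p:V} give $\V=\{0\}$.

Let $h_t^{\rm st}$ be the stationary solution, and let $d_t^{\rm st}$ be the corresponding infinite series \eqref{e:f} at $\beta_0$. Since $h_t-h_t^{\rm st}=(h_1-h_1^{\rm st})c_1\cdots c_{t-1}\to0$, the difference of the $j$th terms of the two series tends to zero. It is dominated by $Cb^{-3j}U_t$. Hence $J_n/n\to J=E\,d_t^{\rm st}(d_t^{\rm st})'$. If $v'Jv=0$, then $v_\vt=0$ by Lemma \ref{l:id}, and $v_\pi'z_t=0$ a.s.\ by \eqref{e:inv}. So $J$ is invertible, and Proposition \ref{p:main} with Lemma \ref{l:feas} gives
\[
\sqrt n(\hat\theta_n-\theta_0)\longrightarrow\mathcal N\Big(0,\frac{\delta^2}{4}(\kappa-1)J^{-1}\Big).
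\]
For our family this recovers the limit law of Nzouankeu Nana et al.\ (2013). It uses only a logarithmic moment of the covariate and no moment of the volatility.

\subsection{Integrated covariates}

Let the real process $x_t$ have stationary ergodic increments $\eta_t$ with mean zero. This includes unit roots, fractional integration of order between $1/2$ and $3/2$, and increments of infinite variance. Let $u$ be continuous with $|u(x)|\le e^{C(1+|x|)}$, for instance $x^2$ or $e^x$. Since $x_t=o(t)$, we have $\rho=0$. Moreover
\[
\bar z_t^{\,s}\le Ce^{C|x_t|}\Xi_t,\qquad \Xi_t=\sum_{j\ge0}\varrho^j\exp(C|\eta_{t-j+1}+\dots+\eta_t|),
\]
and $\Xi_t$ is finite and stationary.

By Atkinson (1976), the partial sums of a centered integrable stationary ergodic sequence a.s.\ return infinitely often to every neighborhood of zero. Apply this to the increments of $x_t$ between successive visits to $\{\Xi_t\le N\}$, which are centered by Kac's formula, and let $N\to\infty$. Almost surely, for every $t_0$ there are then dates $t_i\to\infty$ along which $x_{t_i}\to x_{t_0}$ and $\bar z_{t_i}$ is bounded. Given $v\neq0$, choose $t_0$ with $v'z_{t_0}\ne0$. Proposition \ref{p:V} shows that $v\notin\V$. Hence all parameters are estimable, including the intercept.

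\subsection{Trends, explosive covariates and dummies}

If $\max_{i\le t}|z_i|\le C|z_t|$, then parts 3 and 4 of Proposition \ref{p:V} give
\[
\V=\Big\{v:\ \sum_{t\ge1}(v'z_t)^2/|z_t|^2<\infty\Big\}.
\]
For a trend $u(x_t)=t^\nu$ with $\nu>0$, the coefficient $\lambda$ is always estimable, and $\omega$ is estimable exactly when $\nu\le1/2$. If $u(x_t)e^{-\rho t}$ has a positive limit for some $\rho>0$, all coordinates except $\omega$ are estimable. For a dummy which takes both values $0$ and $1$ infinitely often, all parameters are estimable, however rare the events are.

\section{Applications}

Proposition \ref{p:main} shows that
\[
\big\{y:\ (A\hat\theta_n-y)'(A\hat V_nA')^{-1}(A\hat\theta_n-y)\le\chi^2_l(1-p)\big\}
\]
is an asymptotic $(1-p)$-confidence region for every estimable vector $A\theta_0$. Its computation requires neither a rate of convergence nor the type of non-stationarity. Regions for $(\alpha,\beta)$ are always valid under Assumptions \ref{ass}, even when $\hat\omega_n$ and $\hat\lambda_n$ are inconsistent. The same is true of the $t$-test for the leverage effect, which compares the two entries of $\alpha$.

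\section{Conclusion and Outlook}

In the asymmetric power GARCHX(1,1) model, standard likelihood inference is valid for every estimable linear function of the parameter, and for regular densities no other linear function can be estimated. We have kept the independence of covariates and innovations and the interior true parameter. In the stationary case both are relaxed by Francq and Thieu (2019). We do not treat these extensions, higher orders, or volatility equations outside the asymmetric power family.

\section{Appendix}

We use three elementary facts.

\smallskip\noindent(F1) Let $\phi_t(v)$ be $\F_t$-measurable and uniformly bounded, where $v$ ranges over a non-random set of at most $n^C$ points. For fixed $m\geq1$,
\[
\max_v\Big|\sum\{\phi_t(v)-E(\phi_t(v)\mid\F_{t-m})\}\Big|=o_P(n).
\]
This follows from the Azuma--Hoeffding inequality on each residue class modulo $m$ and a union bound.

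\smallskip\noindent(F2) Let $Y_t\ge0$ be identically distributed and integrable. If $0\le a_{nt}\le C$ and $\sum a_{nt}=o_P(n)$, then $\sum a_{nt}Y_t=o_P(n)$. This follows by truncating $Y_t$.

\smallskip\noindent(F3) If the vectors $y_t$ are predictable with $E|y_t|^2\le C$, then uniformly in $v$,
\[
\Big|\sum\xi_tv'y_t\Big|\le O_P(\sqrt{\log n})\,(|v|+\|v'y\|).
\]
Indeed, let $N_t=\sum_{s\le t}\xi_sy_s$ and $S_t=\Id+\sum_{s\le t}y_sy_s'$. As in Lai and Wei (1982), successive conditioning gives
\[
EN_n'S_n^{-1}N_n\le(\kappa-1)E\sum y_t'S_t^{-1}y_t\le(\kappa-1)E\log\det S_n=O(\log n),
\]
and the Cauchy--Schwarz inequality concludes.

\proofof{Proposition \ref{p:V}}
We have $h_t=\sum_{i=0}^{t-1}w_ic_{i+1}\cdots c_{t-1}$ with $w_0=h_1$. Almost surely the logarithm of the $i$th term is $\rho i+\gamma(t-i)+o(t)$, uniformly in $i$. This proves part 1.

The random subspace in part 2 is the range of $\lim_n(\Id+\sum z_tz_t'/h_{t+1}^2)^{-1}$, so it is measurable. A change of finitely many innovations multiplies the $h_t$ by factors bounded away from zero and infinity, and leaves the subspace unchanged. Kolmogorov's zero-one law proves part 2. Part 3 follows from part 1 and from $h_{t+1}\ge|z_t|/C$.

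In part 4, subadditivity gives $Eh_{t+1}^s\le C\bar z_t^{\,s}$. So $\mathbb P(h_{t+1}\le C\bar z_t)\ge3/4$ for all $t$, with a larger $C$. For $v\in\V$ choose $N$ such that the series in part 2 is at most $N$ with probability at least $3/4$. Integrating the series over this event gives $N\ge\frac12\sum_{t\geq1}(v'z_t)^2/(C\bar z_t)^2$. \qed

\proofof{Proposition \ref{p:nec}}
Choose an arbitrarily small $v$ with $v_\pi\in\V$, $v_\vt=0$ and $a'v\ne0$, leaving the initial value unchanged. Under $\theta_0$ and $\theta_0+v$ the conditional scales of $R_t$ differ by the factor $(1+v'd_t)^{1/\delta}$. The squared Hellinger distances between the conditional laws are thus at most $C(v'd_t)^2$. By Lemma \ref{l:dom}, proved next, they are summable $\mathbb P_{\theta_0}$-a.s.

The Kabanov--Liptser--Shiryaev theorem (Shiryaev, 1996, Ch.~VII, \S6) states that, for two laws with equivalent finite-dimensional distributions, a.s.\ summability of these distances under the first law makes it absolutely continuous with respect to the second. Hence $\mathbb P_{\theta_0}\ll\mathbb P_{\theta_0+v}$. An estimator that converges in probability to $a'(\theta_0+v)$ under $\theta_0+v$ has the same limit under $\theta_0$. \qed

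\proofof{Lemma \ref{l:dom}}
Since $h_{t+1}\ge c_th_t$, we have $\Pi_{t,j}\le\bar\Pi_{t,j}:=\prod_{i=1}^j(\beta_0/c_{t-i})$. The factors are i.i.d., at most one, and not a.s.\ equal to one. Choose $b>1$ with $E(b^3\beta_0/c_t)^{2\tau+12}<1$, and put $U_t=\sum_{j\ge0}b^{3j}\bar\Pi_{t,j}$. Minkowski's inequality gives the required moment. The upper bounds on $f_t$ and its derivatives follow from \eqref{e:f}. The bound \eqref{e:der} follows by differentiating the identity
\[
d_t(\beta)-d_t=\frac{\beta-\beta_0}{\beta}\sum_{j=1}^{t-1}(\beta/\beta_0)^j\Pi_{t,j}d_{t-j},
\]
which is obtained by inserting \eqref{e:inv}, taken at $\beta_0$, into \eqref{e:f}.

On $\mathcal B$ we have $\pi'z_i+\alpha'r(R_i)\ge(h_{i+1}-\beta_0h_i)/C$. Hence
\[
1+f_t\ge\frac1C\sum_{j=0}^{t-1}(\beta/\beta_0)^j(\Pi_{t,j}-\Pi_{t,j+1}).
\]
The differences form a probability distribution in $j$ with mean at most $U_t$. By Jensen's inequality the sum is at least $e^{-CU_t}$. It is also at least $\{\sum_j(\beta_0/\beta)^j\Pi_{t,j}\}^{-1}$, which is at least $1/U_t$ when $\beta_0/\beta\le b$. This proves parts 1 and 2.

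Let $\bar v=0$, and put $a_i=(v'\zeta_i)^2$ and $a_i^N=a_i1\{a_0+\dots+a_i\le N\}$. By \eqref{e:f}, $(v'd_t)^2\le C\sum_{j<t}b^j\bar\Pi_{t,j}^2a_{t-1-j}$. As $\bar\Pi_{t,j}$ is independent of $\F_{t-1-j}$,
\[
E\sum_{t\ge1}\sum_{j<t}b^j\bar\Pi_{t,j}^2a^N_{t-1-j}\le CN.
\]
By the definition of $\V$, a.s.\ the sequences $a^N$ and $a$ agree for some $N$. Hence $\sum_{t\geq1}|p_t^0|^2<\infty$. On the other hand, \eqref{e:inv} shows that a.s.\ $\sum(v'p_t)^2$ increases to infinity for every $v\neq0$. By compactness the divergence is uniform on the unit sphere. \qed

\proofof{Lemma \ref{l:id}}
We may assume $|v_\vt|=1$. Because the $z_t$ span the space, the first inequality holds a.s.\ for large $n$ and all $|v_\pi|\ge n$. For $|v_\pi|\le n$, apply (F1) on a $1/n$-net to the uniformly Lipschitz functions $\phi_t(v)=\min\{1,(v'\zeta_t)^2\}$. It remains to show that w.h.p.\ $\inf_vE(\phi_t(v)\mid\F_{t-2})\ge1/C$ for at least half of the dates.

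The numbers $\log(h_{t+1}/h_{t-1})$, $t\geq2$, are at least $2\log\beta_0$, and their averages converge to $2\max(\gamma,\rho)$. So w.h.p.\ at least half of them are below a fixed constant. Since $w_t\le h_{t+1}$ and $w_{t-1}\le h_{t+1}/\beta_0$, at these dates the $\F_{t-2}$-measurable numbers $a_1=w_{t-1}/h_{t-1}$ and $a_2=w_t/h_{t-1}$ lie in a fixed interval $[0,N]$. With $a_0=v_\pi'z_t/h_{t-1}$,
\[
v'\zeta_t=\frac{a_0+(v_\alpha'r(\eps_t)+v_\beta)(a_1+c_{t-1})}{a_2+c_t(a_1+c_{t-1})}.
\]
The conditional mean of $\phi_t(v)$ is a continuous function of $(a_0,a_1,a_2,v_\vt)$, and it tends to one uniformly as $|a_0|\to\infty$. It is also positive. If the numerator vanished a.s., then $v_\alpha'r(\eps_t)$ would be constant, so $v_\alpha=0$. Then $v_\beta c_{t-1}$ would be constant, so $v_\beta=0$. Compactness gives the lower bound.

The second inequality follows from \eqref{e:inv}. By the ergodic theorem, $\sum|g_t|^2\le Cn$ w.h.p. Hence $\|v_\vt'g\|\le C\sqrt n|v_\vt|\le C|\bar v|_J$, and so $\|(v^p)'p\|\le C|\bar v|_J$. With the choice of $\Lambda$ this gives the lower bound on $\Sigma_n$. The upper bound follows from the triangle inequality. \qed

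\proofof{Lemma \ref{l:glob}}
Since $f_t(\theta_*)=(\tilde h/h_1-1)\Pi_{t,t-1}$, we have $E|Q_n(\theta_*)|\le C$. Thus
\begin{equation}\label{e:upper}
Q_n(\hat\theta_n)\le Q_n(\theta_*)=O_P(1).
\end{equation}
Put $y_t=(1+f_t)^{-\tau}\le e^{CU_t}$. The $t$th term of $Q_n$ equals $\xi_t(y_t-1)+(y_t-1-\log y_t)$ and is at least $-\eps_t^2-CU_t$. Also $y_t-1-\log y_t\ge\min(1,f_t^2)/C$. For every $N$ we obtain, with $C$ independent of $N$,
\[
Q_n\ge\frac1C\sum\min(1,f_t^2)+\sum\xi_t(y_t-1)1_{\{U_t\le N\}}-\sum(\eps_t^2+CU_t)1_{\{U_t>N\}}.
\]
The mean of the last sum is an arbitrarily small multiple of $n$ when $N$ is large.

For fixed $N$, the function $y_t1_{\{U_t\le N\}}$ is bounded. Its Lipschitz constant in $\theta$ is $O(n)$, because $h_t(\theta)$ is a polynomial of degree at most $t$ with non-negative coefficients. Approximate $\xi_t$ in $L^1$ by a bounded centered function of $\eps_t$, and apply (F1) on an $n^{-2}$-net. This shows that the middle sum is $o_P(n)$ uniformly on $\mathcal B$. Therefore $\sum\min(1,f_t(\hat\theta_n)^2)=o_P(n)$.

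Let $\Delta=\hat\theta_n-\theta_0$. By \eqref{e:inv} and the boundedness of $\zeta_t$, $\sum_{t<n}(\Delta'\zeta_t)^2=o_P(n)$. Lemma \ref{l:id} gives $\Delta_\vt\to0$. Hence the bounded numbers $a_t=|\Delta_\pi'z_t|/h_{t+1}$ have sum $o_P(n)$. As $F_t^2\le C|F_t|\le CU_t\sum_{j<t}b^{-3j}a_{t-1-j}$, (F2) finishes the proof. \qed

\proofof{Lemma \ref{l:infl}}
Put $\Phi_t=\prod_{i=t}^{t+m}(c_i/\beta_0)$ and $\nu=\min(1,2/\delta)$. Then $E(1+\eps_t^2)\Phi_t^\nu<\infty$, because $\kappa<\infty$. Choose $\eta>0$ such that $\mathcal E_t=\{c_t\ge\beta_0+\eta,\ \Phi_t\le1/\eta\}$ has positive probability. Write $\chi_{t,s}=K_{t+m+1,s-m}$.

\step{Step 1: a pathwise bound.} We claim that for all $s$,
\begin{equation}\label{e:path}
\sum_{t=1}^{s-1}1_{\mathcal E_t}\mu_t\chi_{t,s}^\nu\le C.
\end{equation}
The difference $h_t-\pi_0'X_t$ vanishes at $t=1$ and satisfies
\[
h_{t+1}-\pi_0'X_{t+1}=c_t(h_t-\pi_0'X_t)+(c_t-\beta_0)\pi_0'X_t.
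\]
Solving this recursion and dividing by $h_j$ gives, for every $j\geq1$,
\begin{equation}\label{e:ident}
\sum_{t=1}^{j-1}\bar q_t\,(1-\beta_0/c_t)\,K_{t,j}=1-\bar q_j\le1.
\end{equation}
Since $\chi_{t,s}$ is non-decreasing in $t$, the dates $t<s$ with $2^{-i-1}<\chi_{t,s}\le2^{-i}$ form an interval $[t_1,t_2]$. The product of the $1-q_t$ over $t_1+m+1\le t\le t_2-m$ is at least $\chi_{t_1,s}/\chi_{t_2,s}>1/2$. Over this shorter range the sum of the $q_t$ is therefore at most $\log2$. By \eqref{e:ident} with $j=t_2-m+1$, the sum of the $1_{\mathcal E_t}\bar q_t$ over the same range is at most $C$. Only a bounded number of further terms, each at most one, enter $\sum_{t=t_1}^{t_2}1_{\mathcal E_t}\mu_t$, so this sum is at most $C$. Multiplying by $2^{-i\nu}$ and summing over $i\ge0$ proves \eqref{e:path}.

\step{Step 2: comparison with the original path.} For all $s$ we have $h_s^{(t)}\le h_s\le\Phi_th_s^{(t)}$. Since $h_sp_s$ is non-random, it follows that $P\le P^{(t)}$ and $\ell_s^{(t)}\le\Phi_t\ell_s$. The share $\chi_{t,s}$ has the form $h_{t+m+1}/(h_{t+m+1}+y)$, where $y\geq0$ does not involve the replaced innovations. Hence $\chi_{t,s}^{(t)}\le\chi_{t,s}\le\Phi_t\chi_{t,s}^{(t)}$, and also $\chi_{t,s}\le\Phi_t^\nu(\chi_{t,s}^{(t)})^\nu$.

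The variable
\[
G_t=\mu_t\sum_{s=t+1}^n\big((\ell_s^{(t)})^2+n^{-1}\big)(\chi^{(t)}_{t,s})^\nu
\]
is independent of $\eps_t,\dots,\eps_{t+m}$. Therefore
\[
E(1+\eps_t^2)\mu_te_t\le C\,EG_t=\frac{C\,E1_{\mathcal E_t}G_t}{\mathbb P(\mathcal E_t)}
\le C\,E\sum_{s=t+1}^n(\ell_s^2+n^{-1})1_{\mathcal E_t}\mu_t\chi_{t,s}^\nu.
\]
Sum over $t$, and use \eqref{e:path} and $\sum_s(\ell_s^2+n^{-1})\le k+1$. \qed

\bigskip
To apply Lemma \ref{l:infl} we need a deterministic perturbation bound. For any array $(p_s,g_s)_{s\le n}$ define $P$, $B$, $D$, $\Sigma$ and $\ell_s$ as in \eqref{e:norm}. For a fixed $A$ of full row rank, let $O$ be the matrix obtained by Gram--Schmidt orthonormalization of the columns of $D^{-1}A'$. For a fixed smooth probability density $\varphi$ with compact support, put $\varphi_P(v)=\varphi(B'v)\det B$. On the support of $\varphi_P$ we have $v'Pv\le C$, and hence $|v|\le C\Lambda^{-1/2}$.

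\begin{lemma}\label{l:pert}
Let two arrays satisfy $|g_s|,|g_s^*|\le C$, $|g_s-g_s^*|\le C\chi_s$ and $p_s=\varsigma_sp_s^*$, where $0\le1-\chi_s\le\varsigma_s\le1$. With $e=\sum_s((\ell_s^*)^2+n^{-1})\chi_s$,
\[
|\Sigma-\Sigma^*|+|O-O^*|+\int|\varphi_P-\varphi_{P^*}|\le Ce.
\]
\end{lemma}

\noindent\textit{Proof.} The left side is bounded, so we may assume that $e$ is small. A termwise estimate gives $|(D^*)^{-1}(J_n-J_n^*)(D^{*\prime})^{-1}|\le Ce$. In particular $(B^*)^{-1}P(B^{*\prime})^{-1}=\Id+O(e)$. The Cholesky factor of this matrix is $(B^*)^{-1}B$, so $T=D^{-1}D^*=\Id+O(e)$. Now $\Sigma=T(\Sigma^*+O(e))T'$, and $O$ is the orthonormalization of $TO^*$. The integral is bounded by substituting $y=B^{*\prime}v$ and using the smoothness of $\varphi$. \qed

\proofof{Lemma \ref{l:cheb}}
By scaling $\psi$ we may take $x=1$. Let $\varphi$ be symmetric with characteristic function $\hat\varphi$, and put $N_t=\sum_{s\le t}a_s\psi_sp_s$. Then
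\[
1-\hat\varphi(B^{-1}N_n)=\sum\int e^{iv'N_{t-1}}\big(1-e^{ia_t\psi_tv'p_t}\big)\varphi_P(v)\,dv.
\]
In the $t$th term replace $P$ by $P^{(t)}$, with $m=0$. On both supports the factor in front of the density is bounded by $C\Lambda^{-1/2}(1+\eps_t^2)\bar q_t$. For $s>t$ we have $0\le1-h_s^{(t)}/h_s\le K_{t+1,s}$, and nothing changes for $s\le t$. So Lemma \ref{l:pert}, with $g=g^*=0$, gives $\int|\varphi_P-\varphi_{P^{(t)}}|\le Ce_t$. By Lemma \ref{l:infl} the replacements have a total expected error $O(\Lambda^{-1/2})$.

After the replacement, $\psi_t$ is independent of everything else in the $t$th term. As $\psi_t$ is centered, the mean of this term is bounded in modulus by $C\,E\psi_1^2\,E\,p_t'(P^{(t)})^{-1}p_t\le C\,E\psi_1^2\,E\ell_t^2$, where $C$ depends only on $\varphi$. Hence
\[
\limsup_n E\{1-\hat\varphi(B^{-1}N_n)\}\le Ck\,E\psi_1^2.
\]
The lemma follows because $\hat\varphi\le1$ and $\sup_{|y|\ge1}\hat\varphi(y)<1$. \qed

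\medskip
We record some consequences. First, $D^{-1}M_n=O_P(1)$. Second, applying the lemma to $a_t$ times each coordinate of the bounded vector $p_t$ gives
\begin{equation}\label{e:lln}
B^{-1}\Big(\sum a_t\psi_tp_tp_t'\Big)(B')^{-1}=O_P(\Lambda^{-1/2}).
\end{equation}
With $\psi_t=|\xi_t|-E|\xi_t|$ this yields $\sum|\xi_t|\ell_t^2=O_P(1)$. The $F_t$ are uniformly Lipschitz in $\pi$. So \eqref{e:lln} on finite nets shows, for every continuous function $\mathsf b$ on $(-1,\infty)$, that
\begin{equation}\label{e:ulln}
\sup_{\theta\in\mathcal B}\Big|B^{-1}\Big(\sum\xi_t\mathsf b(F_t)p_tp_t'\Big)(B')^{-1}\Big|=o_P(1).
\end{equation}

\proofof{Lemma \ref{l:lin}}
The bound on $\Delta^\dagger$ follows from $D^{-1}M_n=O_P(1)$ and Lemma \ref{l:id}. Write
\[
L(f,\eps_t)=-\tau\xi_tf+f^2\{\mathsf a(f)+\xi_t\mathsf b(f)\},
\]
where $\mathsf a,\mathsf b$ are smooth on $(-1,\infty)$, $\mathsf a>0$ and $\mathsf a(0)=\tau^2/2$.

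In Steps 1 and 2, $\theta$ is any random sequence in $\mathcal B$ with $\Delta_\vt=o_P(1)$ and $\|F\|=o_P(\sqrt n)$. Put $S^2=1+|D'\bar\Delta|^2$ and $G_t=\Delta_\vt'g_t$. Split $F_t=F_t^0+F_t^p$ with $F_t^0=(\Delta^0)'p_t^0$ and $F_t^p=(\Delta^p)'p_t$. Then $\|F\|=O_P(S)$. The sequence $F_t^*=\sum_{j<t}b^{-j}|F_{t-j}|$ is bounded, and $\|F^*\|\le C\|F\|$. The variables $Y_t=(1+\eps_t^2)U_t^{\tau+6}$ are square integrable, and $\max_{t\le n}U_t=o_P(n^{1/4})$.

\step{Step 1: expansion in $\vt$.} Let $\iota$ be the unit vector of the coordinate $\beta$. At $(\pi,\vt_0)$ we have $\partial_\vt f_t=g_t+\iota\dot F_t$, where $\dot F_t=(\Delta_\pi',0)\,\partial_\beta d_t(\beta_0)$. By \eqref{e:der}, $|\dot F_t|\le CU_tF_t^*$. Hence
\begin{align*}
\partial_\vt Q_n(\pi,\vt_0)={}&-\tau\sum\xi_tg_t+\tau^2\sum F_tg_t\\
&+2\mathsf b(0)\sum\xi_tF_tg_t-\tau\iota\sum\xi_t\dot F_t+O\Big(\sum Y_t|F_t|F_t^*\Big).
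\end{align*}
The first two sums in the second line are linear in $\Delta_\pi$. By (F3) they are $O_P(\sqrt{\log n})(1+\|F\|\max_tU_t)$. By the Cauchy--Schwarz inequality and (F2), the remainder is $o_P(\sqrt n)\|F\|$. So the second line is $o_P(\sqrt nS)$.

On the segment from $(\pi,\vt_0)$ to $\theta$, Lemma \ref{l:dom} shows that w.h.p.\ $f_t$ and its first two $\vt$-derivatives differ from their values at $\theta_0$ by at most $CU_t(F_t^*+|\Delta_\vt|)$. The $\vt$-Hessian of $L(f_t,\eps_t)$ thus differs from its value at $\theta_0$ by at most $CY_t(F_t^*+|\Delta_\vt|)$. That value is $\tau^2g_tg_t'$ plus $\xi_t$ times a predictable matrix bounded by $CU_t^2$. By (F2), the $\vt$-Hessian of $Q_n$ is $\tau^2\sum g_tg_t'+o_P(n)$ uniformly on the segment. Taylor's formula gives
\begin{equation}\label{e:taylor}
Q_n(\theta)=\sum L(F_t,\eps_t)-\tau\sum\xi_tG_t+\mathsf a(0)\sum(2F_tG_t+G_t^2)+o_P(S^2).
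\end{equation}

\step{Step 2: separation of the directions in $\V$.} The $p_t^0$ are predictable and a.s.\ square summable. So a.s.\ $\sum_{t\geq1}\xi_tp_t^0$ converges and $\sum_{t\geq1}(1+\xi_t^2)|p_t^0|^2<\infty$. Consequently
\[
\Psi_n(\pi)=\sum\big[-\tau\xi_tF_t^0+(F_t^0)^2\{\mathsf a(F_t)+\xi_t\mathsf b(F_t)\}\big]
\]
is bounded and Lipschitz on $\mathcal B$, with a finite random constant that does not depend on $n$. Splitting the sum at a large fixed date and applying the Cauchy--Schwarz inequality to the tail, we also get
\begin{equation}\label{e:orth}
\sum(1+|\xi_t|)\,|p_t^0|\,(\ell_t+n^{-1/2}|g_t|)=o_P(1).
\end{equation}
Insert $F_t=F_t^0+F_t^p$ in \eqref{e:taylor}, leaving the arguments of $\mathsf a$ and $\mathsf b$ unchanged. The terms containing $F_t^0F_t^p$ or $F_t^0G_t$ sum to $o_P(S)$ by \eqref{e:orth}. The sum $\sum\xi_t\mathsf b(F_t)(F_t^p)^2$ is $o_P(S^2)$ by \eqref{e:ulln}. Replacing $\mathsf a(0)$ by $\mathsf a(F_t)$ in the remaining terms costs at most $C\sum|F_t|(|F_t^pG_t|+G_t^2)$. This is $o_P(S^2)$ by the Cauchy--Schwarz inequality and (F2). We arrive at
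\begin{equation}\label{e:quad}
Q_n(\theta)=\Psi_n(\pi)-\tau\bar\Delta'M_n+\sum\mathsf a(F_t)(\bar\Delta'\bar d_t)^2+o_P(S^2).
\end{equation}
If in addition $S=O_P(1)$, then $\bar\Delta\to0$ and $|F_t|\le C|p_t^0|+o_P(1)$ uniformly in $t$. By \eqref{e:orth} we may then replace $\mathsf a(F_t)$ by $\tau^2/2$, which gives
\begin{equation}\label{e:square}
Q_n(\theta)=\Psi_n(\pi)+\frac{\tau^2}2\big(|\bar\Delta-\Delta^\dagger|_J^2-|\Delta^\dagger|_J^2\big)+o_P(1).
\end{equation}

\step{Step 3: the minimizer.} By Lemma \ref{l:glob}, \eqref{e:quad} applies to $\hat\theta_n$. Since $\mathsf a(F_t)\ge1/C$, Lemma \ref{l:id} and \eqref{e:upper} give $S^2\le O_P(S)+o_P(S^2)$. Thus $S=O_P(1)$.

Fix $\eta\in(0,1)$. By convexity, the point $\eta\theta_*+(1-\eta)\hat\theta_n$ has distance at least $\eta/C$ from the boundary of $\Theta$. Let $\theta^\eta$ have the same component in $\V$ as this point, and let its $\bar\Delta$ be $\Delta^\dagger$. The two points have the same initial value and differ by $o_P(1)$. So w.h.p.\ $\theta^\eta$ is admissible and $Q_n(\hat\theta_n)\le Q_n(\theta^\eta)$. Apply \eqref{e:square} to both sides and use $|\theta^\eta-\hat\theta_n|\le C\eta+o_P(1)$. For the QMLE we obtain $|\bar\Delta-\Delta^\dagger|_J^2\le\eta\,O_P(1)+o_P(1)$, where the $O_P(1)$ term does not depend on $\eta$. Let $\eta\to0$. \qed

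\proofof{Proposition \ref{p:cons}}
Lemmas \ref{l:id} and \ref{l:lin} give $\Lambda|\Delta^p|^2+n|\Delta_\vt|^2=O_P(1)$ for $\Delta=\hat\theta_n-\theta_0$. For an estimable function, $a'\Delta=\bar a'\bar\Delta$. \qed

\proofof{Lemma \ref{l:clt}}
Let $W_n=(\kappa-1)^{-1/2}D^{-1}M_n$, and let $O_n$ be the orthonormalization of $D^{-1}A'$. The triples $(W_n,\Sigma_n,O_n)$ are tight. We show that every subsequential limit in distribution $(W,\Sigma,O)$, with $W=(W^p,W^g)$, has the following form.
\begin{itemize}
\item[(a)] If $\gamma<\rho$, then $W$ is $\mathcal N(0,\Sigma)$ conditionally on $(\Sigma,O)$.
\item[(b)] If $\gamma\ge\rho$, then $\Sigma=\operatorname{diag}(\Id,\Omega)$ is non-random, $W^g$ is $\mathcal N(0,\Omega)$, and $W^p$ is $\mathcal N(0,\Id)$ and independent of $(W^g,O)$.
\end{itemize}

\step{Step 1: truncation.} By \eqref{e:f},
\[
g_t=\sum_{j\ge1}\Gamma_{t,j}K_{t-j,t},\qquad \Gamma_{t,j}=\bar\Pi_{t,j-1}\,(r(\eps_{t-j})',1)'/c_{t-j}.
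\]
Here $|\Gamma_{t,j}|\le C\bar\Pi_{t,j-1}\le C$, and $\Gamma_{t,j}$ depends only on $\eps_{t-j},\dots,\eps_{t-1}$. Cut the series at $j=m$. Replace $\xi_t/\sqrt{\kappa-1}$ by a bounded $\psi_t=\psi(\eps_t)$ with mean zero and variance one that is close to it in $L^2$. This leaves $O_n$ unchanged. By Lemma \ref{l:cheb} and second moment bounds, it changes $(W_n,\Sigma_n)$ by arbitrarily little in probability as $n\to\infty$, for suitable $m$ and $\psi$. Properties (a) and (b) are preserved under limits in distribution. So it suffices to prove them for the truncated variables, for which we keep the same notation in Steps 2 to 4.

Now $g_t$ and $\Sigma_n$ are bounded. The stationary sequence $g_t^\circ=\sum_{j\le m}\Gamma_{t,j}$ satisfies
\begin{equation}\label{e:gcirc}
|g_t-g_t^\circ|\le C(q_{t-1}+\dots+q_{t-m}).
\end{equation}

We shall twice use the following observation. Suppose that a change in the past leaves $\eps_{s-m},\dots,\eps_{s-1}$ unchanged and multiplies $h_{s-m},\dots,h_s$ by factors in $[1-\chi,1]$. The old and new values of $K_{s-j,s}$, $j\le m$, lie in $[0,1]$, and each is at least $1-\chi$ times the other. Hence $g_s$ changes by at most $C\chi$.

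Under the replacement in Lemma \ref{l:infl}, we have $1-h_i^{(t)}/h_i\le K_{t+m+1,i}$. So the arrays satisfy the hypotheses of Lemma \ref{l:pert} with $\chi_s=K_{t+m+1,s-m}$ for $s>t$, and $\chi_s=0$ for $s\le t$. For $H=H(\Sigma_n,O_n)$, with a bounded Lipschitz function $H$, this gives
\begin{equation}\label{e:H}
\int|H\varphi_P-H^{(t)}\varphi_{P^{(t)}}|\le Ce_t.
\end{equation}

\step{Step 2: removal of the covariates.} Fix a vector $y_g$ and put
\begin{gather*}
a_t(v)=v'p_t+n^{-1/2}y_g'g_t,\qquad a_t^\circ=n^{-1/2}y_g'g_t^\circ,\\
Z(v)=\prod_{t\le n}(1+ia_t(v)\psi_t),\qquad Z^\circ_{>t}=\prod_{t<s\le n}(1+ia_s^\circ\psi_s),\qquad Z^\circ=Z^\circ_{>0}.
\end{gather*}
By telescoping,
\[
Z(v)-Z^\circ=\sum\Upsilon_t(v)\,\psi_tZ_{>t}^\circ,\qquad \Upsilon_t(v)=i(a_t(v)-a_t^\circ)\prod_{s<t}(1+ia_s(v)\psi_s).
\]
The function $\Upsilon_t$ is predictable. As $P\le P^{(t)}$, we have $v'Pv\le C$ on the supports of both $\varphi_P$ and $\varphi_{P^{(t)}}$. There all the products are bounded, and $|\Upsilon_t(v)|\le C\Lambda^{-1/2}\mu_t$ by \eqref{e:gcirc}. By \eqref{e:H} and Lemma \ref{l:infl},
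\begin{equation}\label{e:dec}
E\Big[H\int(Z-Z^\circ)\varphi_P\Big]=\sum E\Big[\psi_tZ_{>t}^\circ\,H^{(t)}\int\Upsilon_t\varphi_{P^{(t)}}\Big]+O(\Lambda^{-1/2}).
\end{equation}

In the $t$th term condition on all innovations except $\eps_t,\dots,\eps_{t+m}$. Only $\psi_t$ and the factors of $Z^\circ_{>t}$ with $s\le t+2m$ remain random. Their product is $\psi_t+i\sum_s\psi_ta_s^\circ\psi_s+O(1/n)$. Each explicit term has conditional mean zero: integrate over $\eps_s$ if $t<s\le t+m$, and over $\eps_t$ otherwise. So the right side of \eqref{e:dec} is $O(\Lambda^{-1/2})$.

Substitute $v=(B')^{-1}y_p$ and write $y=(y_p,y_g)$. Then $\sum a_t\psi_t=y'W_n$, $\sum a_t^2=y'\Sigma_ny$ and $\max_t|a_t|\le C\Lambda^{-1/2}$. Also $\sum a_t^2(\psi_t^2-1)=o_P(1)$. This follows from \eqref{e:lln} for the part quadratic in $p_t$, from Lemma \ref{l:cheb} for the mixed part, and from a variance bound for the rest. Expanding the logarithm of $Z$ and using bounded convergence, we obtain
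\begin{equation}\label{e:key}
\int E\big[H\exp(iy'W_n+\tfrac12y'\Sigma_ny)\big]\varphi(y_p)\,dy_p-E[HZ^\circ]\longrightarrow0.
\end{equation}

\step{Step 3: the case $\gamma<\rho$.} Fix $N$, and put $n_j=\lfloor jn/N\rfloor$ and $T_j=(n_{j-1},n_j]$ for $j\le N$, with $T_{N+1}=\emptyset$. By Proposition \ref{p:V}, $-\log K_{1,s}=(\rho-\gamma)s+o(s)$. Hence $\bar\chi_n=\max_{j<N}K_{n_j+1,\,n_{j+1}-m}\to0$ a.s.

Let $H^{[j]}$ be computed from an array modified in two stages. First set the entries with $s\in T_j\cup T_{j+1}$ to zero. Then recompute the later entries from the volatility recursion restarted at $h_{n_j+1}=0$, keeping $X_s$ unchanged. The restart multiplies $h_s$ by $1-K_{n_j+1,s}$. The variable $H^{[j]}$ does not involve the innovations with dates in $T_j$. Applying Lemma \ref{l:pert} to each stage gives
\[
|H-H^{[j]}|\le C\sum_{s\in T_j\cup T_{j+1}}(\ell_s^2+n^{-1})+C\bar\chi_n,
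\]
and so $\sum_j|H-H^{[j]}|\le C+CN\bar\chi_n$. In this step $C$ does not depend on $N$.

Let $Z_j$ be the product of the factors of $Z^\circ$ with $n_{j-1}+m<t\le n_j$. It involves only innovations with dates in $T_j$, and $Z^\circ=\prod_jZ_j+O(N/\sqrt n)$. Moreover $Z_j-1$ is a sum of at most $n/N+1$ martingale differences bounded by $C/\sqrt n$. So $EZ_j=1$ and, for $n\geq N$, $E|Z_j-1|^4\le CN^{-2}$. By independence,
\[
E\Big[H\Big(\prod_jZ_j-1\Big)\Big]=\sum_jE\big[Z_1\cdots Z_{j-1}(Z_j-1)(H-H^{[j]})\big].
\]
The modulus of the right side is at most $CE\max_j|Z_j-1|+o(1)\le CN^{-1/4}+o(1)$. As $N$ is arbitrary, $E[HZ^\circ]-EH\to0$.

Pass to the limit in \eqref{e:key} and let $\varphi$ concentrate at a point. This gives $E[H(\Sigma,O)e^{iy'W+y'\Sigma y/2}]=EH(\Sigma,O)$ for all $y$ and $H$, which is (a).

\step{Step 4: the case $\gamma\ge\rho$.} Now $\sum q_t\le-\log K_{1,n+1}=o(n)$ a.s., and so $E\sum|g_t-g_t^\circ|^2=o(n)$ by \eqref{e:gcirc}. Thus $n^{-1}\sum g_tg_t'\to\Omega=Eg_t^\circ g_t^{\circ\prime}$ in probability. By the central limit theorem for stationary ergodic martingale differences, $W^g$ is $\mathcal N(0,\Omega)$. The upper left block of $\Sigma_n$ tends to $\Id$ by the choice of $\Lambda$.

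The off-diagonal block tends to zero if $\sum|v'p_t|=o_P(\sqrt n)$ for each row $v'$ of $B^{-1}$. These random vectors satisfy $|v|\le1$ and $\|v'p\|\le1$. For $\eta\in(0,1)$, therefore,
\begin{equation}\label{e:count}
n^{-1/2}\sum|v'p_t|\le2\eta+\frac1{\eta n}\#\{t\le n:\ \eta\le\sqrt n|v'p_t|\le1/\eta\}.
\end{equation}
Take a non-random $1/n$-net of the unit ball, and let $\tilde v$ be its point nearest to $v$. Fix $N$. All but $o(n)$ dates satisfy $K_{t-N,t}\ge1/2$. For large $n$, such a date can be counted in \eqref{e:count} only if
\[
\frac\eta2\le\frac{\sqrt n\,|\tilde v'h_tp_t|}{h_{t-N}\,c_{t-N}\cdots c_{t-1}}\le\frac4\eta.
\]
For a fixed point of the net the numerator is non-random. Given $\F_{t-N-1}$, this event confines a sum of $N$ non-degenerate i.i.d.\ variables $\log c_i$ to an interval of length $\log(8/\eta^2)$. By the central limit theorem, its conditional probability is at most a number $\epsilon_N$ that tends to zero as $N\to\infty$. By (F1), the count in \eqref{e:count} is at most $n\epsilon_N+o_P(n)$. Let $N\to\infty$ and then $\eta\to0$. This proves $\Sigma=\operatorname{diag}(\Id,\Omega)$.

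The term $E[HZ^\circ]$ in \eqref{e:key} does not involve $\varphi$. So $E[H(O)\exp(iy'W+|y_p|^2/2)]$ does not depend on $y_p$. Comparison with $y_p=0$ completes the proof of (b).

\step{Step 5: conclusion.} We return to the untruncated variables, for which $\Sigma$ is invertible by Lemma \ref{l:id}. We have $D^{-1}A'=O_nT$ with $T$ upper triangular with positive diagonal. Hence the vector in the lemma has the same norm as
\[
\mathcal T_n=(O_n'\Sigma_n^{-1}O_n)^{-1/2}O_n'\Sigma_n^{-1}W_n,
\]
and it equals $\mathcal T_n$ if $l=1$. In case (a) every limit of $\mathcal T_n$ is $\mathcal N(0,\Id)$.

In case (b), the bound $|p_t|\le C\bar q_t=C\sum_{j<t}\Pi_{t,j}q_{t-1-j}$ and (F2) give $P=o_P(n)$. Invertible row operations on $A$ do not change $|\mathcal T_n|$. So we may assume that the first rows of $A$ have zero $p$-component, and that the $p$-components of the other rows are linearly independent. For $l=1$ no operation is needed. The first columns of $O_n$ are then non-random, of the form $(0,O^g)$. Each other column is a unit vector $(B^{-1}v^p,n^{-1/2}v_\vt)$, where $\bar v$ lies in the row space of $A$ and is orthogonal to the first rows. On that subspace $|v_\vt|\le C|v^p|$, so $n^{-1/2}|v_\vt|\le Cn^{-1/2}|B|=o_P(1)$. In the limit these columns have the form $(O^p,0)$. The limit of $\mathcal T_n$ is therefore
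\[
\big((O^{g\prime}\Omega^{-1}O^g)^{-1/2}O^{g\prime}\Omega^{-1}W^g,\ O^{p\prime}W^p\big),
\]
which is $\mathcal N(0,\Id)$ by (b). \qed

\proofof{Lemma \ref{l:feas}}
Let $\Delta=\hat\theta_n-\theta_0$ and $\hat f_t=f_t(\hat\theta_n)$. We know that $\Delta_\vt=O_P(n^{-1/2})$, $\Delta^p=o_P(1)$ and $\|\Delta'd\|=O_P(1)$. W.h.p., $\max_t|\hat f_t-F_t|\le C|\Delta_\vt|\max_tU_t=o_P(1)$. Hence, uniformly in $t\le n$, we have $(1+\hat f_t)^{\pm1}\le C$ w.h.p.\ and $|\hat f_t|\le C|p_t^0|+o_P(1)$. It follows that $\hat\kappa_n=n^{-1}\sum\eps_t^4(1+\hat f_t)^{-2\tau}\to\kappa$.

By \eqref{e:f},
\[
(1+\hat f_t)\,v'\partial_\theta\log h_t(\hat\theta_n)=v'd_t(\hat\beta_n)+v_\beta\,\Delta'\partial_\beta d_t(\hat\beta_n).
\]
By \eqref{e:der}, this sequence differs from $v'd$ in the norm $\|\cdot\|$ by at most
\[
C\max_tU_t\,\big(|\Delta_\beta|\,\|v'd\|+|v_\beta|\,\|\Delta'd\|\big).
\]
By Lemma \ref{l:id} this is $o_P(1)\|v'd\|$, uniformly in $v$.

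The matrix $J_n^0=\sum p_t^0p_t^{0\prime}/(1+\hat f_t)^2$ is $O_P(1)$ by Lemma \ref{l:dom}. Its inverse is also $O_P(1)$, because the $z_t$, and hence the $X_t$, span the space. By \eqref{e:orth}, the cross terms between $p_t^0$ and $\bar d_t$ are negligible, and the weights $(1+\hat f_t)^{-2}$ may be dropped from the terms quadratic in $\bar d_t$. Thus
\[
v'\hat I_nv=(1+o_P(1))\big\{(v^0)'J_n^0v^0+|\bar v|_J^2\big\},
\]
uniformly over all $v$ whose initial-value coordinate is zero. The form on the right is block diagonal and w.h.p.\ positive definite. This gives invertibility and the last assertion, and inverting the comparison gives the assertion on $a'\hat I_n^{-1}a$. \qed

\proofof{Proposition \ref{p:main}}
We have $A(\hat\theta_n-\theta_0)=A\bar\Delta$. By Lemma \ref{l:lin},
\[
\big|(AJ_n^{-1}A')^{-1/2}A(\bar\Delta-\tau^{-1}J_n^{-1}M_n)\big|\le|\bar\Delta-\Delta^\dagger|_J=o_P(1).
\]
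Since $\tau^{-2}=\delta^2/4$, parts 1 and 2 follow from Lemmas \ref{l:clt} and \ref{l:feas}.

If $a'\theta$ is estimable, then $a'\hat V_na=O_P(1/\Lambda)$ by Lemmas \ref{l:id} and \ref{l:feas}. Otherwise there is $v$ with $\bar v=0$ and $a'v\ne0$. Then $a'\hat I_n^{-1}a\ge(a'v)^2/(v'\hat I_nv)$, and the denominator is $O_P(1)$. As $\kappa>1$, this proves part 3. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Ahlgren, N., Back, A., Ter\"asvirta, T. (2024). A new GARCH model with a deterministic time-varying intercept. arXiv:2410.03239.

Atkinson, G. (1976). Recurrence of co-cycles and random walks. \emph{J. London Math. Soc.} 13.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 31.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36.

Ding, Z., Granger, C.W.J., Engle, R.F. (1993). A long memory property of stock market returns and a new model. \emph{J. Empirical Finance} 1.

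Diop, M.L., Kengne, W. (2022). Inference and model selection in general causal time series with exogenous covariates. \emph{Electron. J. Statist.} 16. arXiv:2102.02870.

Drygas, H. (1976). Weak and strong consistency of the least squares estimators in regression models. \emph{Z. Wahrsch. Verw. Gebiete} 34.

Engle, R.F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50.

Francq, C., Thieu, L.Q. (2019). QML inference for volatility models with covariates. \emph{Econometric Theory} 35.

Francq, C., Zako\"ian, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80.

Francq, C., Zako\"ian, J.-M. (2013). Inference in nonstationary asymmetric GARCH models. \emph{Ann. Statist.} 41.

Han, H., Kristensen, D. (2014). Asymptotic theory for the QMLE in GARCH-X models with stationary and nonstationary covariates. \emph{J. Bus. Econom. Statist.} 32.

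Han, H., Park, J.Y. (2012). ARCH/GARCH with persistent covariate: asymptotic theory of MLE. \emph{J. Econometrics} 167.

Jensen, S.T., Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20.

Lai, T.L., Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10.

Lee, S.-W., Hansen, B.E. (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. \emph{Econometric Theory} 10.

McLeish, D.L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2.

Nzouankeu Nana, G.-A., Korn, R., Erlwein-Sayer, C. (2013). GARCH-extended models: theoretical properties and applications. arXiv:1307.6685.

Pedersen, R.S., Rahbek, A. (2019). Testing GARCH-X type models. \emph{Econometric Theory} 35.

Shiryaev, A.N. (1996). \emph{Probability}, 2nd ed. Springer.

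\endgroup
\end{document}
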